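# Convex and Recursive Dissipativity Certificates for 2-D Convolutions: Quadratic versus Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** LipKernel bounds the Lipschitz constant of a $k\times k$ convolution with $c$ channels by a linear matrix inequality (LMI) for a Roesser realization with $2c(k-1)$ states. We determine how much a certificate of given size can improve on this. First, every semidefinite condition that is affine in the kernel and conservative by at most a factor $g$ has size at least $ck^2/(40g^2)$. This is attained up to a constant for all $2\le g\le\sqrt k$, and it shows that the LipKernel LMI is optimal for its size within a factor 9. Second, the obstruction disappears if the realization may contain feedback and depend nonlinearly on the kernel. With three times as many states as LipKernel uses, the same dissipation inequality certifies every kernel within a factor 2, whatever $k$ and $c$ are. With $O(ck\,\epsilon^{-1/2}\log(2/\epsilon))$ states, the factor is $1+\epsilon$. The dependence on $c$ and $k$ is optimal.

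## 1 Introduction

A Lipschitz bound limits how strongly a neural network can react to a perturbation of its input. Semidefinite programming yields such bounds (Fazlyab et al., 2019), and the underlying LMIs can be built into the parameterization of a network (Wang and Manchester, 2023). For convolutional layers, describing the convolution as a 2-D system makes the size of the LMI independent of the image size (Gramlich et al., 2023; Pauli et al., 2024a,b).

LipKernel (Pauli et al., 2024c) uses this description to parameterize kernels directly. Its LMI has size of order $ck$, although the kernel has $k^2$ taps. It is only a sufficient condition, since block-diagonal storage functions are conservative for 2-D systems (Anderson et al., 1986). In this work, we ask what accuracy a certificate of this size, or of any other size, can reach.

Accuracy is available if size is ignored. Every contractive analytic function on the bidisk has a contractive realization (Agler, 1990). The realization can be finite-dimensional for strictly contractive rational functions that are regular on the closed bidisk (Grinshpan et al., 2016). The same holds for all contractive rational functions (Knese, 2021; see also Dritschel et al., 2026), and with real matrices for real data (Baran et al., 2026). These statements do not bound the number of states. The optimal number is known for square lossless systems (Kummert, 1989; Ball et al., 2005; Bickel and Knese, 2013), but we know of no earlier bound for general kernels that is linear in $k$. Accurate tests based on frequency sampling (cf. Sedghi et al., 2019) or sums of squares (Dumitrescu, 2007) have size of order $ck^2$ or more.

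Our two contributions explain this difference in size.

- **Convex certificates need quadratic size.** The smallest LMI that is affine in the kernel and loses at most a factor $g$, where $2\le g\le\sqrt k$, has size $\Theta(ck^2/g^2)$ (Theorems 5 and 7). Any number of auxiliary variables is allowed.
- **Recursive certificates need only linear size.** Every kernel has a Roesser realization with $6c(k-1)$ states that loses at most a factor 2, and one with $O_\epsilon(ck)$ states that loses at most $1+\epsilon$ (Theorem 13).

The lower bound is an approximate counterpart of the known bounds for exact descriptions of a cube (Nesterov and Nemirovskii, 1994; Gouveia et al., 2013). Its proof is a martingale argument in the spirit of Pisier (1975). The construction starts from a matrix version of the classical inner approximants in Rudin (1969, Theorem 5.5.1) and from Kummert's theorem. The new step is a damped feedback loop that recovers the kernel exactly from such an approximant.

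Section 2 states the two problems. Section 3 treats convex certificates, and Section 4 constructs the recursive ones.

**Notation:** $\mathbb T$ is the unit circle, $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, and $\|x\|_P^2=x^*Px$. Matrix norms are spectral norms, and logarithms are natural. We identify a real kernel $K[t]\in\mathbb R^{c\times c_-}$, $0\le t_i\le r_i$, where $r_1,r_2\ge1$, with the polynomial $K(z)=\sum_tK[t]z_1^{t_1}z_2^{t_2}$. We write $\|K\|_\infty=\max_{z\in\mathbb T^2}\|K(z)\|$. This is the Lipschitz constant of the convolution, taken over all image sizes.

## 2 Problem Statement and Certificates

### 2.1 Roesser certificates

A Roesser model of order $(n_1,n_2)$ is

$$x^+=Ax+Bu,\qquad v=Cx+Du,$$

where $x=(x_1[i,j],x_2[i,j])\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ and $x^+=(x_1[i+1,j],x_2[i,j+1])$, with zero boundary conditions. It *realizes* $K$ if, as power series,

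$$K(z)=D+CZ(I-AZ)^{-1}B,\qquad Z=\operatorname{blkdiag}(z_1I_{n_1},z_2I_{n_2}).$$

For a convolution followed by an activation with slopes in $[0,1]$, Pauli et al. (2024c) require

$$\begin{bmatrix}P-A^\top PA&-A^\top PB&-C^\top\Lambda\\-B^\top PA&X_--B^\top PB&-D^\top\Lambda\\-\Lambda C&-\Lambda D&2\Lambda-X\end{bmatrix}\succeq0.\tag{1}$$

Here $P=\operatorname{blkdiag}(P_1,P_2)\succ0$, the gain matrices $X_-,X$ are positive definite, and $\Lambda\succ0$ is diagonal. For $X=\Lambda=I$ and $X_-=\rho^2I$, a Schur complement turns (1) into

$$\|x^+\|_P^2+\|v\|^2\le\|x\|_P^2+\rho^2\|u\|^2\quad\text{for all }x,u.\tag{2}$$

If (2) holds for some such $P$, we say that the realization *certifies* $\rho$. We call it *contractive* if (2) holds with $P=I$ and $\rho=1$. We work with (2) and return to general $X_-,X,\Lambda$ in Subsection 4.4.

### 2.2 Problem statement

For the first problem, let $c_-=c$ and $r_1=r_2=k-1$.

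**Definition 1 (Semidefinite test).** A *test of size $n$* is an affine map $(K,\nu)\mapsto\mathcal G(K,\nu)\in\mathbb S^n$, where $\nu$ collects any number of auxiliary variables. It *accepts* $K$ if $\mathcal G(K,\nu)\succeq0$ for some $\nu$. It has *loss at most $g$* if it accepts every $K$ with $\|K\|_\infty\le1/g$ and no $K$ with $\|K\|_\infty>1$.

Several LMIs are stacked block-diagonally, so their sizes add. Linear equality constraints on $(K,\nu)$ may be included at no cost.

**Problem 2.** Find the smallest size of a test with loss at most $g$.

In the second problem, the realization may depend on the kernel in any way.

**Problem 3.** Find the smallest order at which every kernel $K$ has a realization that certifies $g\|K\|_\infty$.

## 3 Limits of Convex Certificates

We first exhibit a cube of dimension at least $ck^2/8$ inside the set of 1-Lipschitz kernels. We then show that each of its directions uses up a fixed share of the log-determinant of any test.

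### 3.1 A cube of kernels

**Lemma 4.** There are $N\ge ck^2/8$ real kernels $E_1,\dots,E_N$ such that $\|E_i\|_\infty=1$ and $\|\sum_i\sigma_iE_i\|_\infty\le1$ for all $\sigma\in\{\pm1\}^N$.

*Proof.* Let $q=\lceil k/2\rceil$ and $\zeta=e^{2\pi\mathrm i/q}$. For $j\in\mathbb Z_q$, consider the Fejér kernels

$$\varphi_j(z)=q^{-2}\sum_{a,b=0}^{q-1}(z\zeta^{-j})^{a-b}.$$

On $\mathbb T$, they satisfy $\varphi_j\ge0$, $\sum_j\varphi_j=1$ and $\varphi_j(\zeta^j)=1$. Conjugating the coefficients of $\varphi_j$ gives $\varphi_{-j}$. For each orbit $O$ of the map $j\mapsto-j$ on $\mathbb Z_q^2$, set

$$f_O(z)=(z_1z_2)^{q-1}\sum_{j\in O}\varphi_{j_1}(z_1)\varphi_{j_2}(z_2).$$

This is a real polynomial of degree at most $2q-2\le k-1$ in each variable. On $\mathbb T^2$, we have $\sum_O|f_O|=1$ and $\max|f_O|=1$. There are at least $q^2/2\ge k^2/8$ orbits. The diagonal kernels $f_O\,e_ae_a^\top$, $a=1,\dots,c$, have the stated properties. ∎

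### 3.2 The lower bound

**Theorem 5.** Every test of size $n$ with loss at most $g$ satisfies

$$n\ge\frac{ck^2}{40g^2}.$$

*Proof.* For each $\sigma\in\{\pm1\}^N$, choose $\nu_\sigma$ such that $w_\sigma=(g^{-1}\sum_i\sigma_iE_i,\nu_\sigma)$ satisfies $\mathcal G(w_\sigma)\succeq0$. Let $\sigma$ be uniformly random, fix $\lambda\in(0,1)$, and define

$$W_j=(1-\lambda)\,\mathbb E[w_\sigma]+\lambda\,\mathbb E[w_\sigma\mid\sigma_1,\dots,\sigma_j],\qquad L_j=\mathcal G(W_j),$$

for $j=0,\dots,N$.

The matrix $L_0$ is the average of the positive semidefinite matrices $\mathcal G(w_\sigma)$. Hence these matrices, and all their affine combinations, vanish on $\ker L_0$. We restrict them to the range of $L_0$, whose dimension is at most $n$. There we have

$$L_j\succeq(1-\lambda)L_0\succ0.\tag{3}$$

Fix $\sigma_1,\dots,\sigma_{j-1}$. Then $W_j=W_{j-1}\pm\Delta$ with equal probability, where the kernel component of $\Delta$ is $(\lambda/g)E_j$. Accordingly,

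$$L_j=L_{j-1}^{1/2}(I\pm M)L_{j-1}^{1/2}$$

for a symmetric matrix $M$, and $\|M\|<1$ by (3).

If $\tau>0$ and $\tau\|M\|\le1$, both points $W_{j-1}\pm\tau\Delta$ are feasible for the test. Their kernel components therefore have norm at most 1. These components differ by $2\tau(\lambda/g)E_j$, so $\tau\lambda/g\le1$. Since this holds for every such $\tau$, we obtain $\|M\|\ge\lambda/g$. It follows that

$$\mathbb E[\log\det L_j\mid\sigma_1,\dots,\sigma_{j-1}]-\log\det L_{j-1}=\tfrac12\log\det(I-M^2)\le-\frac{\lambda^2}{2g^2}.$$

Summing over $j$ and using (3) for $j=N$ gives

$$n\log(1-\lambda)\le\mathbb E\log\det L_N-\log\det L_0\le-\frac{N\lambda^2}{2g^2}.$$

For $\lambda=0.7$, we have $\lambda^2/(-2\log(1-\lambda))>1/5$. Thus $n\ge N/(5g^2)\ge ck^2/(40g^2)$. ∎

**Remark 6.** The proof uses only diagonal kernels, so the bound also holds for depthwise convolutions. It further applies to tests for a ReLU layer that do not involve the bias. Indeed, a large bias makes such a layer affine on any bounded set of inputs, so the test must imply $\|K\|_\infty\le1$.

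### 3.3 Tests that attain the bound

The next test samples the frequency response and groups the samples into tiles. On each tile, it uses a version of the standard LMI for the Schur multiplier norm (Paulsen, 2002).

**Theorem 7.** For every $2\le g\le2\sqrt k$, there is a test with loss at most $g$ and size at most $288\,ck^2/g^2$.

*Proof.* Let $b=\lfloor g^2/4\rfloor$, so that $g^2/8\le b\le k$. Let $n_0=b\lceil2k/b\rceil\in[2k,3k]$, and let $\Omega$ be the set of $n_0$-th roots of unity.

We recall a sampling inequality (Sheil-Small, 2008). Put $n_0'=n_0-k+1$ and $D_j(z)=\sum_{a=0}^{j-1}z^a$. Checking on monomials shows that every polynomial $f$ of degree less than $k$ satisfies

$$f(z)=\frac1{n_0n_0'}\sum_{\omega\in\Omega}f(\omega)D_{n_0}(z\bar\omega)\overline{D_{n_0'}(z\bar\omega)},\qquad z\in\mathbb T.$$

By Cauchy–Schwarz, $\|f(z)\|\le\sqrt{n_0/n_0'}\,\max_\Omega\|f\|\le\sqrt2\max_\Omega\|f\|$. Applying this in both variables gives $\|K\|_\infty\le2\max_{\Omega^2}\|K(z)\|$.

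Split $\Omega^2$ into $(n_0/b)^2$ tiles $\{\omega_1,\dots,\omega_b\}\times\{\omega'_1,\dots,\omega'_b\}$. For each tile, form the block matrix $H=[K(\omega_i,\omega'_j)]_{i,j=1}^b$ and impose

$$\begin{bmatrix}I&H\\H^*&Y\end{bmatrix}\succeq0,$$

where $Y$ is a Hermitian variable whose diagonal blocks equal $I_c/4$.

Principal submatrices of these constraints give $\|K(z)\|\le1/2$ on $\Omega^2$, and hence $\|K\|_\infty\le1$. Conversely, if $\|K\|_\infty\le1/(2\sqrt b)$, the diagonal blocks of $H^*H$ are at most $I_c/4$. We then obtain a feasible $Y$ by adding a positive semidefinite block-diagonal matrix to $H^*H$. The loss is thus at most $2\sqrt b\le g$.

Each constraint has real size $4bc$. The total size is at most $36ck^2/b\le288ck^2/g^2$. ∎

Theorems 5 and 7 solve Problem 2 up to a constant factor for $2\le g\le2\sqrt k$. To place LipKernel on this trade-off, let $\mathbf K\in\mathbb R^{ck\times ck}$ be the block matrix of the taps $K[t_1,t_2]$, with both indices decreasing, and let $J=[\,0\;\;I_{c(k-1)}]^\top\in\mathbb R^{ck\times c(k-1)}$. The realization used by LipKernel is

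$$\begin{bmatrix}x_1^+\\v\end{bmatrix}=Jx_1+\mathbf K\begin{bmatrix}x_2\\u\end{bmatrix},\qquad x_2^+=J^\top\begin{bmatrix}x_2\\u\end{bmatrix}.\tag{4}$$

**Lemma 8.** Let $\Pi(Y)=\operatorname{blkdiag}(Y,I_c)-JYJ^\top$. For the realization (4) and $\rho=1$, inequality (2) is equivalent to

$$\begin{bmatrix}\Pi(P_2)&\mathbf K^\top\\\mathbf K&\Pi(T_1)\end{bmatrix}\succeq0,\qquad T_1=P_1^{-1}.\tag{5}$$

With $T_1,P_2$ as free symmetric variables, (5) is a test of size $2ck$ and loss at most $\sqrt k$. If $\|K\|_\infty<1/\sqrt k$, both variables can be chosen positive definite.

*Proof.* With $a=(x_2,u)$, inequality (2) reads

$$\|Jx_1+\mathbf Ka\|^2_{\operatorname{blkdiag}(P_1,I)}\le\|x_1\|_{P_1}^2+a^\top\Pi(P_2)a.$$

Two Schur complements give (5).

Let $V(z)=[z^{k-1}I_c\ \cdots\ zI_c\ \ I_c]^\top$. Then $K(z)=V(z_1)^\top\mathbf KV(z_2)$, and $V^*\Pi(Y)V=I$ on $\mathbb T$ for every $Y$. A congruence of (5) with $\operatorname{blkdiag}(V(z_2),V(\bar z_1))$ therefore gives $\|K\|_\infty\le1$.

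Now let $\|K\|_\infty\le1/\sqrt k$ and take $T_1=k^{-1}\operatorname{diag}(1,\dots,k-1)\otimes I_c$. Then $\Pi(T_1)=I/k$, and (5) becomes $\Pi(P_2)\succeq k\mathbf K^\top\mathbf K$. This is the bounded real inequality for the 1-D filter $\sqrt k\,\mathbf KV(z_2)$ in its controllable shift-register realization. By Parseval's identity in $z_1$, this filter has gain at most $\sqrt k\|K\|_\infty\le1$. The 1-D bounded real lemma supplies $P_2$, with $P_2\succ0$ if the gain is less than 1. ∎

**Corollary 9.** The worst-case loss of the LipKernel LMI lies between $\sqrt{k/80}$ and $\sqrt k$. No test of size at most $2ck$ improves on it by a factor 9.

*Proof.* Combine Lemma 8 with Theorem 5 for $n=2ck$. ∎

## 4 Synthesis of Recursive Certificates

We turn to Problem 3 and allow arbitrary $c,c_-,r_1,r_2$. The construction has three steps. We write a kernel as the solution of a feedback equation around a lossless system. We realize that system with few states. Finally, we damp the loop so that its internal signal can be read out with bounded gain.

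### 4.1 Lossless systems

Call a square rational matrix function *lossless* if it has real coefficients, has no poles in the closed bidisk, and is unitary on $\mathbb T^2$. The following result is due to Kummert (1989). We indicate why the matrices can be real.

**Lemma 10 (Kummert).** Let $\Theta$ be lossless, and let $\ell_j$ be the winding number of $\det\Theta$ as $z_j$ traverses $\mathbb T$ with the other variable fixed in $\mathbb T$. Then $\Theta$ has a realization of order $(\ell_1,\ell_2)$ whose system matrix $U=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ is real orthogonal.

*Proof.* Let $H^2$ be the vector-valued Hardy space of the bidisk, and let $L^2_{--}$ consist of the functions with Fourier support in $\{t_1<0,\,t_2<0\}$. Set $\mathcal K=H^2\cap\Theta L^2_{--}$ and $\mathcal K^j=H^2\cap z_j\Theta L^2_{--}$. Bickel and Knese (2013, Theorems 1.3 and 1.8, Propositions 5.1 and 5.2) prove

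$$I-\Theta(z)\Theta(w)^*=\sum_{j=1}^2(1-z_j\bar w_j)F_j(z)F_j(w)^*,$$

where the columns of $F_1$ and $F_2$ are orthonormal bases of $\mathcal K^2\ominus\mathcal K$ and $\mathcal K^1\ominus z_1\mathcal K$, respectively. They also show that $F_j$ has $\deg_j\tilde h$ columns, where $\det\Theta=\tilde h/h$ in lowest terms. Since $h$ has no zeros in the closed bidisk, this degree equals $\ell_j$.

Both spaces are invariant under conjugation of Fourier coefficients, so the bases can be chosen real. Put $F=[F_1\ F_2]$. As $z$ ranges over $(-1,1)^2$, the identity says that the rows of $[F(z)Z\ \ I]$ and of $[F(z)\ \ \Theta(z)]$ have the same inner products. Hence there is a real orthogonal $U$ with

$$[F(z)Z\ \ I]\,U=[F(z)\ \ \Theta(z)].$$

Eliminating $F$ gives the realization. ∎

### 4.2 A lossless loop that contains the kernel

**Lemma 11.** Let $G$ be a kernel with $\|G\|_\infty<1$, and let $m\ge1$ be an integer. There is a lossless $\Theta$, partitioned into blocks according to $(c,c_-)$, such that

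$$G=\Theta_{11}\,z_1^mG+\Theta_{12}.\tag{6}$$

Its winding numbers are $\ell_1=(c+c_-)r_1+c_-m$ and $\ell_2=(c+c_-)r_2$.

*Proof.* Let $s=z_1^{r_1}z_2^{r_2}$, $d=z_1^m$ and $G^\sharp(z)=s\,G(1/z_1,1/z_2)^\top$. Then $G^\sharp$ is a polynomial, and $G^\sharp=sG^*$ on $\mathbb T^2$. Define

$$\Phi=\begin{bmatrix}sI_c&G\\G^\sharp&sdI_{c_-}\end{bmatrix},\qquad\Psi=\begin{bmatrix}I_c&dG\\G^\sharp&I_{c_-}\end{bmatrix},\qquad\Theta=\Phi\Psi^{-1}.$$

By the maximum principle, $\|\Psi-I\|<1$ on the closed bidisk, so $\Theta$ has no poles there. On $\mathbb T^2$, direct multiplication gives

$$\Phi^*\Phi=\begin{bmatrix}I+GG^*&(\bar s+d)G\\(s+\bar d)G^*&I+G^*G\end{bmatrix}=\Psi^*\Psi.$$

Thus $\Theta$ is lossless. The upper right block of $\Theta\Psi=\Phi$ is (6).

On $\mathbb T^2$, Schur complements give $\det\Psi=\det(I-sd\,G^*G)$ and

$$\det\Phi=s^c\det(sdI-G^*G)=s^{c+c_-}d^{\,c_-}\,\overline{\det\Psi}.$$

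Since $\det\Psi$ has no zeros in the closed bidisk, its winding numbers vanish. Those of $\det\Theta$ are therefore the degrees of $s^{c+c_-}d^{\,c_-}$. ∎

Equation (6) says that, if the first output of $\Theta$ is fed back through $m$ delays, the signal in the loop is exactly $Gu$. This loop dissipates nothing, so it leaves no margin for a readout. We create a margin by replacing $z_1$ with $z_1S$ for a contraction $S$. The substitution preserves (6) and changes the taps of $G$ only by known factors.

**Lemma 12 (Damped loop).** Let $S\in\mathbb R^{p\times p}$, $\alpha,\beta\in\mathbb R^p$ and an integer $m\ge1$ satisfy

$$\|S\|\le1,\qquad\|\alpha\|=1,\qquad(S^m)^\top S^m+\beta\beta^\top\preceq I.\tag{7}$$

If $\|G\|_\infty\le1$, the kernel with taps $(\beta^\top S^{t_1}\alpha)\,G[t]$ has a contractive realization of order

$$\big(p(c+c_-)(r_1+m),\ \ p(c+c_-)r_2\big).$$

*Proof.* Assume first that $\|G\|_\infty<1$. Take $\Theta$ from Lemma 11 and its orthogonal system matrix $U$ from Lemma 10. With states $\xi_j\in\mathbb R^{\ell_jp}$ and $\eta_1,\dots,\eta_m\in\mathbb R^{cp}$, consider

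$$\begin{bmatrix}\xi_1^+\\\xi_2^+\\y\\y'\end{bmatrix}=(U\otimes I_p)\begin{bmatrix}(I\otimes S)\xi_1\\\xi_2\\\eta_m\\u\otimes\alpha\end{bmatrix},\qquad\begin{aligned}\eta_1^+&=(I\otimes S^m)y,\\\eta_{j+1}^+&=\eta_j\quad(j<m),\\v&=(I\otimes\beta^\top)y.\end{aligned}\tag{8}$$

Here $y\in\mathbb R^{cp}$ is an intermediate variable, and $y'\in\mathbb R^{c_-p}$ is discarded. With $x_1=(\xi_1,\eta)$ and $x_2=\xi_2$, this is a Roesser model of order $(p\ell_1+pcm,\,p\ell_2)$, which is the stated order.

Orthogonality of $U$ and (7) give

$$\begin{aligned}\|\xi^+\|^2+\|y\|^2&\le\|\xi\|^2+\|\eta_m\|^2+\|u\|^2,\\\|\eta^+\|^2+\|v\|^2&\le\|\eta\|^2-\|\eta_m\|^2+\|y\|^2.\end{aligned}$$

Adding these inequalities shows that (8) is contractive.

To find its transfer function, associate with each matrix power series $H=\sum_tH[t]z^t$ the series

$$H_S=\sum_t(H[t]\otimes S^{t_1})z^t.$$

This map preserves sums and products. The left-hand system in (8) therefore realizes $\Theta_S$, and the delay line gives $\eta_m=(z_1^mI)_S\,y$. Hence

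$$y=(\Theta_{11}z_1^m)_S\,y+(\Theta_{12})_S(u\otimes\alpha).$$

Because $m\ge1$, this equation has a unique power series solution. By (6), the solution is $y=G_S(u\otimes\alpha)$. Applying $I\otimes\beta^\top$ yields the stated taps.

If $\|G\|_\infty=1$, apply the result to $\tau G$ and let $\tau\uparrow1$. The system matrices are contractions of fixed size, so a subsequence converges. Every Taylor coefficient of the transfer function is continuous in the system matrix, so the limit is the required realization. ∎

### 4.3 Certificates of linear size

It remains to compensate for the factors $\beta^\top S^{t_1}\alpha$. Scalar damping gives a constant loss. A $2\times2$ damping matrix makes these factors flat to first order in $t_1$, which improves the dependence on $\epsilon$.

**Theorem 13.** Let $K$ be any real kernel.

**(a)** $K$ has a realization of order $\big(2(c+c_-)r_1,\ (c+c_-)r_2\big)$ that certifies $2\|K\|_\infty$.

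**(b)** For $0<\epsilon\le1$ and $m=\lceil2r_1\epsilon^{-1/2}\log(8/\epsilon)\rceil$, $K$ has a realization of order $\big(2(c+c_-)(r_1+m),\ 2(c+c_-)r_2\big)$ that certifies $(1+\epsilon)\|K\|_\infty$.

*Proof.* We may assume $K\ne0$. By Bernstein's inequality, the operator $z_1\partial/\partial z_1$ has norm at most $r_1$ on kernels with the norm $\|\cdot\|_\infty$. This operator multiplies $K[t]$ by $t_1$.

Suppose that $S,\alpha,\beta,m$ satisfy (7), and that for some real numbers $f_i$,

$$\frac1{\beta^\top S^j\alpha}=\sum_{i\ge0}f_ij^i\quad(0\le j\le r_1),\qquad\sum_{i\ge0}|f_i|r_1^i\le g.\tag{9}$$

Put $\rho=g\|K\|_\infty$. Then the kernel $G[t]=K[t]/(\rho\,\beta^\top S^{t_1}\alpha)$ satisfies $\|G\|_\infty\le1$. Lemma 12 gives a contractive realization of $K/\rho$. After multiplying its output by $\rho$, we have a realization of $K$ that satisfies (2) with $P=\rho^2I$. We now verify (7) and (9) in both cases.

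(a) Take $p=1$, $m=r_1$, $S=2^{-1/(2r_1)}$, $\alpha=1$ and $\beta=1/\sqrt2$. Then $S^{2m}+\beta^2=1$. The function $\sqrt2\cdot2^{j/(2r_1)}$ has nonnegative Taylor coefficients in $j$ and equals 2 at $j=r_1$. Thus (9) holds with $g=2$.

(b) Take $p=2$, $\theta=\sqrt\epsilon/(2r_1)$ and

$$E=\begin{bmatrix}-1&-1\\1&1\end{bmatrix},\qquad S=e^{-\theta(I+E)},\qquad\alpha=e_1,\qquad\beta=\sqrt{1-\epsilon/2}\;e_1.$$

The symmetric part of $I+E$ is $\operatorname{diag}(0,2)$, so $\|S\|\le1$. Since $E^2=0$, we have $S^j=e^{-\theta j}(I-\theta jE)$. Using $\|E\|=2$ and $\theta m\ge\log(8/\epsilon)$, we obtain

$$\|S^m\|\le(1+2\theta m)e^{-\theta m}\le2e^{-\theta m/2}\le\sqrt{\epsilon/2}.$$

This proves (7). Moreover,

$$\frac1{\beta^\top S^j\alpha}=\frac1{\sqrt{1-\epsilon/2}}\cdot\frac{e^{\theta j}}{1+\theta j}.$$

The $i$-th Taylor coefficient of $e^x/(1+x)$ is $(-1)^i\sum_{a=0}^i(-1)^a/a!$. It equals 1 for $i=0$, vanishes for $i=1$, and has modulus at most $1/2$ for $i\ge2$. At $x=\theta r_1=\sqrt\epsilon/2\le1/2$, the series of absolute values is thus at most $1+x^2=1+\epsilon/4$. Finally,

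$$\frac{1+\epsilon/4}{\sqrt{1-\epsilon/2}}\le(1+\epsilon/4)(1+\epsilon/2)\le1+\epsilon,$$

so (9) holds with $g=1+\epsilon$. ∎

**Remark 14 (Optimality).** Let $c=c_-$ and $K=z_1^{r_1}z_2^{r_2}I_c$. Fixing a small $z_2\ne0$ in any realization of $K$ gives a 1-D realization with $n_1$ states of a system of McMillan degree $cr_1$. Hence $n_1\ge cr_1$, and likewise $n_2\ge cr_2$. For square kernels, Theorem 13(a) is therefore within a factor 3 of the number of states needed to realize all kernels at all. For each fixed $g>1$, the answer to Problem 3 is $\Theta(ck)$.

**Remark 15 (Recursive filters).** Lemmas 11 and 12 also hold for $G=Q/h$, where $Q$ and the scalar $h$ are real polynomials of bidegree at most $(r_1,r_2)$ and $h$ has no zeros in the closed bidisk. In their proofs, replace $s$ by $z_1^{r_1}z_2^{r_2}h(1/z_1,1/z_2)/h(z)$. This function is unimodular on $\mathbb T^2$ with winding numbers $(r_1,r_2)$, and $G^\sharp$ again has no poles in the closed bidisk.

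### 4.4 Activation functions and networks

Suppose that (1) holds for some realization of $K$. Insert $x=Z(I-AZ)^{-1}Bu$ for $z$ in the open bidisk. Then $\|x\|_P\le\|x^+\|_P$, and letting $z$ tend to $\mathbb T^2$ gives

$$\begin{bmatrix}X_-&-K(z)^*\Lambda\\-\Lambda K(z)&2\Lambda-X\end{bmatrix}\succeq0\qquad\text{for all }z\in\mathbb T^2.\tag{10}$$

Thus (10) is the limit of what any choice of realization can achieve in (1). Theorem 13 comes close to this limit.

**Corollary 16.** Suppose that (10) holds, and let $g=2$ or $g=1+\epsilon$. Then $K$ has a realization of the corresponding order in Theorem 13 that satisfies (1) with $X_-$ replaced by $g^2X_-$.

*Proof.* Put $W=2\Lambda-X\succeq0$. By (10), the range of $\Lambda K(z)$ lies in the range of $W$, and

$$\tilde K=(W^{1/2})^\dagger\Lambda KX_-^{-1/2}$$

satisfies $\|\tilde K\|_\infty\le1$, where $\dagger$ denotes the pseudoinverse. Take a realization of $\tilde K$ that certifies $g$. Drive it with $X_-^{1/2}u$, and map its output $\tilde v$ to $v=\Lambda^{-1}W^{1/2}\tilde v$. This realizes $K$. The quadratic form of (1) at $(x,u,w)$ is then

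$$\|x\|_P^2-\|x^+\|_P^2+g^2\|u\|_{X_-}^2-2w^\top W^{1/2}\tilde v+w^\top Ww\ \ge\ \|\tilde v-W^{1/2}w\|^2\ \ge\ 0.\qquad∎$$

Now let $l$ consecutive layers satisfy (10) with gain matrices $X_0,\dots,X_l$. Apply Corollary 16 with $g=1+\epsilon/(2l)$ to each layer, and multiply the LMI of layer $j$ by $g^{2(l-j)}$. The resulting LMIs share their gain matrices and certify the network with $X_0$ replaced by $g^{2l}X_0$, where $g^l\le1+\epsilon$. Hence $O\big(ck\sqrt{l/\epsilon}\,\log(2l/\epsilon)\big)$ states per layer reproduce any layer-wise bound based on (10) within a factor $1+\epsilon$.

### 4.5 Convex vs. recursive certificates

The table summarizes the results for $k\times k$ kernels with $c$ input and output channels.

| Certificate | Size | Worst-case loss | Affine in $K$ |
|---|---|---|---|
| LipKernel | $2c(k-1)$ states, LMI of size $2ck$ | $\Theta(\sqrt k)$ | yes |
| Smallest test, $2\le g\le\sqrt k$ | LMI of size $\Theta(ck^2/g^2)$ | $g$ | yes |
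| Theorem 13(a) | $6c(k-1)$ states | $\le2$ | no |
| Theorem 13(b) | $O(ck\,\epsilon^{-1/2}\log(2/\epsilon))$ states | $\le1+\epsilon$ | no |

The kernels that are certified with $\rho=1$ at the order of Theorem 13(a) include all those with $\|K\|_\infty\le1/2$. By Theorem 5, any test that accepts all of them, and only 1-Lipschitz kernels, has size at least $ck^2/160$. No change of variables can therefore turn the recursive certificates into a test of linear size.

The realization (8) serves only as a certificate, and the layer is still evaluated as an ordinary convolution. The separation concerns large kernels. For $3\times3$ kernels, Lemma 8 already limits the loss of the LipKernel LMI to $\sqrt3$.

## 5 Conclusion

Among LMIs that are affine in the kernel, the LipKernel condition has the best possible accuracy for its size, up to a constant, and a bounded loss requires size of order $ck^2$. The dissipation inequality itself is not subject to this limit. With a recursive realization, it reaches any fixed accuracy using $O(ck)$ states. We have not shown that the factor $\epsilon^{-1/2}\log(2/\epsilon)$ is optimal. We also leave open whether the recursive certificates admit a direct parameterization suitable for training.
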